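# A Short Proof for Risk-Averse Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

When the edges of a hypergraph carry random rewards, a matching is judged by its expected reward and by its risk, which we take to be the sum of the standard deviations of its edges. This note revisits the following question:

> How can an algorithm for maximum weight (hyper)matching be made to respect a bound on the risk?

Tsourakakis, Sekar, Lam and Yang showed that any $c$-approximation algorithm for maximum weight hypergraph matching yields a $\frac{c}{2+c}$-approximation for the bounded-risk problem. We give a two-paragraph proof of their theorem, with the ratio $\frac{c}{1+2c}\ge\frac{c}{2+c}$ and logarithmically many calls to the matching algorithm. The proof uses a different reduction, a single loop in which each call either certifies the guarantee or improves the current solution by a factor of $\frac43$. With greedy matching, the loop gives a $\frac1{k+2}$-approximation in $O(n+km\log m)$ time on hypergraphs with $n$ nodes, $m$ edges and rank $k$.

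## 1 Introduction

In kidney exchange, online dating and team formation, one commits to disjoint pairs or teams before learning how well they will do. A pair that pays 2 or 0 with equal probability has the same expected reward as a pair that surely pays 1, but a cautious planner can afford only so many pairs of the first kind. Tsourakakis, Sekar, Lam and Yang [12] model this by a budget on the total standard deviation of the chosen edges. Their main theorem [12, Theorem 3] turns any polynomial-time $c$-approximation for maximum weight hypergraph matching into a polynomial-time $\frac{c}{2+c}$-approximation that respects the budget.

Their argument orders the edges by reward per unit of risk and considers the matching computed on each prefix of this order. The risks of these matchings need not be monotone, but a binary search finds two consecutive ones on opposite sides of the budget. The proof then compares these two matchings with each other and with the optimum. The Lagrangian proof of a closely related result [10] also searches for such a pair. This suggests a question:

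> Can the guarantee be proved one matching at a time, with no search for a critical threshold?

It can, and our contributions are as follows.

**A simpler proof.** We let the current solution set the price of risk, and we run the matching algorithm on the edges that are worth this price. If the answer fits the budget, one inequality gives the guarantee. If it does not, we delete its lightest edges until it fits, and the result is at least $\frac43$ times as good as the current solution. The ordering by ratio, the nested hypergraphs, the binary search and the comparison of consecutive matchings are all replaced by one observation: the lightest of three or more edges carries at most a third of their reward.

**Approximation guarantees.** The proof recovers or improves each ratio in [12], also with $O(\log m)$ calls on a hypergraph with $m$ edges.

| Matching algorithm | Ratio in [12] | Ratio here |
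|---|---|---|
| Any $c$-approximation | $c/(2+c)$ | $c/(1+2c)$ |
| Exact, graphs | $1/3$ | $1/3$ |
| Greedy, graphs | $1/5$ | $1/4$ |
| Greedy, rank $k$ | $1/(2k+1)$ | $1/(k+2)$ |

Our aim is simplicity. The ratio $\frac{c}{1+2c}$ was known up to an additive $\epsilon$ [10], and slower methods achieve better ratios.

## 2 Related Work

**Risk-averse matchings.** The model and the theorem come from [12], where the proof is written out for graphs with $c=1$. Earlier, Amanatidis, Birmpas and Markakis [2] used a similar comparison of consecutive matchings to design truthful budget-feasible mechanisms.

**Budgeted matchings.** The closest result to ours is due to Kulik, Shachnai and Tamir [10, Theorem 3.3]. For any downward-closed family, they obtain the ratio $\frac{c}{1+2c}-\epsilon$. They bisect on a Lagrange multiplier, prove that one of two resulting solutions is good, and partition the over-budget one into feasible pieces. Their number of calls depends on $\epsilon$ and on the magnitudes of the input numbers. Our proof needs no modified weights, precision parameter or partition.

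With enumeration, the ratio in [10] improves to $\frac{c}{1+c}-\epsilon$. Approximation schemes are known for graphs [4, 8]. For fixed rank $k$, the ratio $\frac1{k+1+\epsilon}$ is achievable by linear programming [6], and by enumeration even when the budget is given by a monotone symmetric norm [1].

**Density thresholds.** Discarding elements with little reward per unit of cost is a standard way to handle a budget. For example, Badanidiyuru and Vondrák [3] try a geometric grid of thresholds. We use two standard facts about such thresholds, both of which also appear in [12]: the discarded elements contribute little to the optimum, and an over-budget set of retained elements is valuable.

Thresholds proportional to the value of the current set occur in the greedy mechanism of Chen, Gravin and Lu [5] and in the pruning algorithm of Nath and Kuhnle [11]. Resetting a price from the latest solution is the idea behind Dinkelbach's method [7]. What we add is the combination of such a price with lightest-first deletion, which forces geometric progress for an arbitrary black box.

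## 3 Model and Proposed Method

**Uncertain weighted hypergraphs.** Let $([n],E)$ be a hypergraph with $m$ nonempty edges. Its *rank* is the largest size of an edge, and a *matching* is a set of pairwise disjoint edges. Each edge $e$ has a random reward whose mean $r_e$ and standard deviation $\sigma_e\ge0$ are given. For $X\subseteq E$, write
$$R(X)=\sum_{e\in X}r_e,\qquad \mathrm{risk}(X)=\sum_{e\in X}\sigma_e .$$

**Problem definition.** Given $B\ge0$, call a matching *feasible* if its risk is at most $B$. The Bounded Risk Maximum Weighted Matching (BR-MWM) problem asks for a feasible matching of the largest possible reward, which we denote by $\mathrm{OPT}$.

We are given a black box Match-Alg that is a *$c$-approximation*, where $0<c\le1$. This means that, for every $F\subseteq E$, it returns a matching in $F$ whose reward is at least $c$ times that of any matching in $F$. It ignores risk.

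We first discard all edges with $r_e\le0$ or $\sigma_e>B$, which does not change $\mathrm{OPT}$. If no edge remains, the empty matching is optimal. If $B=0$, all remaining matchings are feasible, and one call gives the ratio $c$. So we assume that $B>0$, that $E\neq\emptyset$, and that every edge has positive reward and is feasible by itself. Let $r_{\max}=\max_e r_e$, and let $\nu\le\min(m,n)$ be the largest number of edges in a matching.

**Algorithm.** The algorithm keeps one feasible matching $S$ and does not need to know $c$. Each execution of Step 2 begins a *round*.

> **Algorithm 1**
>
> 1. Let $S$ consist of one edge of reward $r_{\max}$.
> 2. Set $\lambda=2R(S)/B$ and $F=\{e\in E: r_e\ge\lambda\sigma_e\}$. Compute $M=\text{Match-Alg}(F)$.
> 3. If $\mathrm{risk}(M)\le B$, return whichever of $S$ and $M$ has the larger reward.
> 4. Otherwise, delete edges from $M$ one at a time, smallest reward first, until its risk is at most $B$. Replace $S$ by the result and go to Step 2.

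**$\frac{c}{1+2c}$-approximation for uncertain weighted hypergraphs.** We now state the main result.

**Theorem 1.** *If Match-Alg is a $c$-approximation, then Algorithm 1 stops after at most $1+\log_{4/3}\nu$ rounds and returns a feasible matching $M_{\mathrm{OUT}}$ with*
$$R(M_{\mathrm{OUT}})\ \ge\ \frac{c}{1+2c}\,\mathrm{OPT}\ \ge\ \frac{c}{2+c}\,\mathrm{OPT}.$$

*Proof.* Consider a round that stops. Both $S$ and $M$ are feasible by construction. Let $O$ be an optimal feasible matching. Then $O\cap F$ is a matching in $F$, and every edge of $O\setminus F$ has $r_e\le\lambda\sigma_e$. Hence
$$\mathrm{OPT}=R(O\cap F)+R(O\setminus F)\le \frac{R(M)}{c}+\lambda B. \tag{1}$$
Since $\lambda B=2R(S)$, the right side is at most $(\frac1c+2)R(M_{\mathrm{OUT}})$. This gives the first ratio, and the second follows from $c\le1$.

Now consider a round that does not stop. Assume inductively that $R(S)\ge r_{\max}$, as holds initially. Let $T\subseteq F$ be what remains of $M$ just before the last deletion. Its risk exceeds $B$, so
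$$R(T)\ge\lambda\,\mathrm{risk}(T)>2R(S)\ge2r_{\max}.$$
Thus $T$ has at least three edges, and deleting the lightest loses at most a third of $R(T)$. The new $S$ therefore has more than $\frac43$ times the reward of the old one, which also maintains the assumption. As $R(S)$ starts at $r_{\max}$ and never exceeds $\nu\,r_{\max}$, there are at most $\log_{4/3}\nu$ such rounds. $\square$

*Running time.* A round takes one call to Match-Alg and $O(m+\nu\log\nu)$ further operations. Each price $\lambda$ is twice a sum of input rewards divided by $B$, so on rational inputs all numbers have polynomial length. The algorithm therefore runs in polynomial time whenever Match-Alg does, which proves Theorem 3 of [12] in full.

**$\frac13$-approximation for uncertain weighted graphs.** A maximum weight matching in a graph can be computed in $O(mn+n^2\log n)$ time [9]. Taking $c=1$ gives the following.

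**Corollary 1.** *On graphs, Algorithm 1 with this exact black box is a $\frac13$-approximation for BR-MWM and runs in $O((mn+n^2\log n)\log m)$ time.*

**Fast $\frac1{k+2}$-approximation for rank $k$.** The greedy black box scans $F$ by nonincreasing reward and takes every edge that is disjoint from those already taken.

**Corollary 2.** *On hypergraphs of rank $k$, Algorithm 1 with the greedy black box is a $\frac1{k+2}$-approximation for BR-MWM and runs in $O(n+km\log m)$ time. On graphs, it is a $\frac14$-approximation and runs in $O(n+m\log m)$ time.*

*Proof.* Every edge of a matching $N\subseteq F$ meets a greedy edge of at least the same reward, possibly itself. Each greedy edge meets at most $k$ edges of $N$. So Theorem 1 applies with $c=1/k$. We sort $E$ by reward and allocate an array of node marks once, at the start. Each round then takes $O(km)$ time, including the clearing of marks. $\square$

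**The binary search algorithm.** Theorems 1 and 2 of [12] state the ratios $\frac13$ and $\frac15$ for the particular algorithm of that paper. For completeness, we derive these from (1) as well. This derivation is a condensed form of the argument in [12], and nothing above depends on it.

Order the edges as $e_1,\dots,e_m$ by nonincreasing $r_e/\sigma_e$, with zero-risk edges first. Let $M_i=\text{Match-Alg}(\{e_1,\dots,e_i\})$, so that $M_0=\emptyset$. If $M_m$ is feasible, their algorithm returns it, and the ratio is at least $c$. Otherwise, bisecting between a feasible index and an infeasible one finds, in $O(\log m)$ calls, an index $\ell$ such that $M_\ell$ is feasible and $M_{\ell+1}$ is not. The output is the better of $M_\ell$ and $\{e_{\ell+1}\}$.

**Proposition 1** ([12]). *If Match-Alg is a $c$-approximation, then for every such $\ell$ this output is feasible and has reward at least $\frac{c}{2+c}\mathrm{OPT}$.*

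*Proof.* Both candidates are feasible. Put $\lambda=r_{e_{\ell+1}}/\sigma_{e_{\ell+1}}$, which is finite because $M_{\ell+1}$ has positive risk. All edges outside $F=\{e_1,\dots,e_\ell\}$ have $r_e\le\lambda\sigma_e$, so (1) holds with $M=M_\ell$. All edges of $M_{\ell+1}$ have $r_e\ge\lambda\sigma_e$, and $M_{\ell+1}\setminus\{e_{\ell+1}\}$ is a matching in $F$. Hence
$$\lambda B\le R(M_{\ell+1})\le \frac{R(M_\ell)}{c}+r_{e_{\ell+1}}.$$
Substituting into (1) gives $\mathrm{OPT}\le\frac2cR(M_\ell)+r_{e_{\ell+1}}$, which is at most $\frac{2+c}{c}$ times the reward of the output. $\square$

**Remark.** The proof of Theorem 1 uses only that rewards and risks are additive, that risks are nonnegative, and that subsets of matchings are matchings. It therefore also covers a budget on the sum of variances, with $\sigma_e^2$ in place of $\sigma_e$.

## 4 Examples

**A run of the algorithm.** Take six disjoint edges, each paying 2 or 0 with equal probability, so that $r_e=\sigma_e=1$. Let $B=4$. In the first round $\lambda=\frac12$, the greedy black box returns all six edges, and Step 4 keeps four of them. In the second round $\lambda=2$ and $F$ is empty. The algorithm returns the four edges, which is optimal.

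**Tightness.** Let $k\ge2$ and $B=2$, and let $\epsilon>0$ be small. Take the following edges, each with at most $k$ nodes:

- one edge $g$ with $k$ nodes, reward 1 and risk 0;
- $k$ pairwise disjoint edges, each meeting $g$ in one node, with reward $1-\epsilon$ and risk 0;
- two isolated edges with reward $1-\epsilon$ and risk 1.

The first round has $S=\{g\}$ and $\lambda=1$, so the isolated edges are excluded from $F$. Greedy returns $\{g\}$ and the algorithm stops with reward 1, whereas $\mathrm{OPT}=(k+2)(1-\epsilon)$. If we omit the $k$ edges that meet $g$, an exact black box also leads to reward 1, whereas $\mathrm{OPT}=3-2\epsilon$. The ratios in both corollaries are thus tight for Algorithm 1.

## 5 Conclusion

The reduction from bounded-risk matching to ordinary weighted matching needs no search for a critical threshold. When the price of risk is set by the current solution, a feasible answer from the black box proves the guarantee, and an infeasible answer supplies a better solution. A natural next question is whether an equally short argument can approach the ratio $\frac{c}{1+c}$ of [10] with logarithmically many calls.
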